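# A Short Proof That Mixed-Integer Difference Constraints Are Efficiently Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leiserson and Saxe showed that a system of inequalities $x_j - x_i \le a_{ij}$, in which a prescribed set $V_I$ of the unknowns must be integers, can be solved in $O(|V||E| + |V||V_I|\lg|V|)$ time with unit-cost real arithmetic and rounding. Here $V$ is the set of unknowns and $E$ is the set of inequalities. This paper gives a short proof of their theorem, for the same algorithm and with the same bound. The proof uses no paths, cycles, or distances. We measure the unknowns against an arbitrary fixed solution and observe that, of the integer unknowns that move in a round, the one that ends lowest never moves again. The same observation justifies the Bellman–Ford stage of the algorithm, so the only result we quote is the running time of Fibonacci heaps.

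## 1. Introduction

Systems of inequalities of the form $x_j - x_i \le a_{ij}$ are usually studied through shortest paths, and the Bellman–Ford algorithm solves them when the unknowns are all real or all integer. Motivated by the retiming of circuits, Leiserson and Saxe [9] considered systems with unknowns of both kinds.

PROBLEM MI. *Given are a directed graph $(V,E)$, a real weight $a_{ij}$ on each edge $(i,j)$, and a set $V_I \subseteq V$. Find a real vector $x$, indexed by $V$, such that*

$$x_j \le x_i + a_{ij} \quad\text{for all } (i,j)\in E, \qquad x_i \in \mathbf Z \quad\text{for all } i \in V_I,$$

*or report that there is none.*

We keep the notation of [9]. An instance is written $G = (V,V_I,E,a)$, a vector as above is a *solution*, and $G$ is *satisfiable* if it has one. The vertices in $V_I$ are *integer* and those in $V_R = V - V_I$ are *real*. The edge $(i,j)$ has *tail* $i$ and *head* $j$, and it belongs to $E_I$ or $E_R$ according as its head is integer or real. Addition, subtraction, comparison, and rounding down each take unit time. In time bounds we ignore the trivial cases $|V|<2$ and $E=\emptyset$.

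The main theorem of [9] is that a procedure called Algorithm T solves Problem MI in $O(|V||E| + |V||V_I|\lg|V|)$ time. The difficulty is to bound the number of rounds it needs, since rounding can send a decrease through the same real vertex many times. Leiserson and Saxe introduce *reducing paths*, which may revisit vertices. They assert, by analogy with Yen's analysis [12] of the Bellman–Ford algorithm, that it suffices to relax all such paths in order. They then restrict the form of these paths by repeating cycles, and they reach Algorithm T by way of two slower algorithms. The last step uses the fact that, for nonnegative weights, Dijkstra's algorithm and the Bellman–Ford algorithm compute the same vector from any starting values.

A second approach, found with Rose and also described in [9], eliminates the real vertices. It rounds the distances between integer vertices, solves the resulting integer system, and extends that solution to all of $V$. This requires the theory of shortest paths and an extension argument, and its time bound has an additional $|V_I|^3$ term. Pitchanathan et al. [10] use a similar projection for difference constraints with congruences. Zambelli [13] has recently used L-convexity to optimize a linear function over the solutions in strongly polynomial time, with a considerably larger bound.

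This paper proves the theorem of [9] from one inequality and a first-counterexample argument (Lemma 1). We need neither reducing paths nor elimination, and we need no certificate of unsatisfiability. Nor do we assume the correctness of any shortest-path algorithm. The Bellman–Ford stage is a special case of Lemma 1. Of Dijkstra's algorithm we need only that the edges it scans end up satisfied, which is proved in a few lines.

The algorithm and the theorem belong to Leiserson and Saxe, and only the analysis is offered as new. Its ingredients have familiar sources. That the lowest value is final is Dijkstra's principle [3]. Subtracting a solution to make the weights nonnegative is the reweighting of Edmonds and Karp [6] and Johnson [8], which Ramalingam et al. [11] use to update a known solution of a system of difference constraints. In Lemma 1 the solution subtracted is unknown to the algorithm and appears only in the proof. Counting one finished vertex per round is a standard view of the Bellman–Ford algorithm (see, for example, [1]), where the vertex is found on a shortest path. Dinitz and Itzhak [4] analyze the combination of the two algorithms, without rounding, also by means of paths.

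Section 2 records two facts about relaxation, and Section 3 proves the convergence lemma. Section 4 treats Dijkstra's algorithm and reweighting. Section 5 states Algorithm T and completes the proof, and Section 6 gives two further consequences of the argument.

## 2. Relaxation

Throughout, $x$ is a vector of finite values with $x_i\in\mathbf Z$ for $i\in V_I$. An edge $(i,j)$ *holds* if $x_j \le x_i + a_{ij}$ and is *violated* otherwise. To *relax* it is to assign

$$x_j \leftarrow \begin{cases} \min(x_j,\ x_i + a_{ij}) & \text{if } j \in V_R,\\ \min(x_j,\ \lfloor x_i + a_{ij}\rfloor) & \text{if } j \in V_I.\end{cases}$$

If $x_j$ changes, the relaxation *lowers* $j$. Values never rise, and integer vertices keep integer values. Two facts follow directly.

**(F1)** Relaxing an edge lowers its head if and only if the edge is violated.

**(F2)** Suppose that $x_i$ is constant during some period, and that the edge $(i,j)$ holds or is relaxed at some moment of that period. Then it holds at the end of the period.

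For (F1), note that an integer is at most $t$ exactly when it is at most $\lfloor t\rfloor$. For (F2), note that $x_i+a_{ij}$ is fixed and $x_j$ cannot rise.

## 3. Convergence of Relaxation

A *round* is a finite sequence of relaxations. The following lemma will be used twice. The case $S=V_I$ handles the mixed-integer problem, and the case $V_I=\emptyset$ handles the Bellman–Ford algorithm.

LEMMA 1. *Let $G$ be satisfiable, let $S\subseteq V$, and assume that $S=V_I$ or $V_I=\emptyset$. Starting from any $x$ that is integral on $V_I$, perform $|S|$ rounds such that*

*(a) each round relaxes every edge whose head is in $S$, and*

*(b) every other edge holds initially and at the end of each round.*

*Then the final $x$ is a solution.*

*Proof.* Fix any solution $z$, and call $x_j - z_j$ the *height* of vertex $j$. By (F1), relaxation never changes a solution, so we may assume that every round starts with a violated edge.

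Consider one round. By (b), the violated edge has its head in $S$. It stays violated at least until that head is lowered, so by (a) the round lowers some vertex of $S$. Among the vertices of $S$ that it lowers, let $v$ have the least height $\mu$ at the end of the round. If $V_I\ne\emptyset$, then $v\in V_I$ and $\mu$ is an integer.

We claim that *from the start of this round on, no vertex is lowered to a height below $\mu$*, whatever relaxations follow the round. Otherwise, let the first relaxation that does so be on the edge $(i,j)$, and consider the moment just before it. If $i$ had height at least $\mu$, we would have

$$x_i + a_{ij} \;\ge\; z_i + a_{ij} + \mu \;\ge\; z_j + \mu. \tag{1}$$

When $j\in V_I$ the right side is an integer, so (1) would survive rounding down, and $j$ could not be lowered to a height below $\mu$. Hence $i$ has height below $\mu$. Since we chose the first offending relaxation, $x_i$ has not changed since the round began.

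If $j\notin S$, the edge $(i,j)$ held when the round began, by (b). If $j\in S$, the choice of $\mu$ shows that the round is already over, so the edge was relaxed during it, by (a). In both cases the edge now holds by (F2), and by (F1) relaxing it changes nothing. This contradiction proves the claim.

Thus $v$ is lowered in this round and can never be lowered afterward. Different rounds therefore give different vertices $v$, and after $|S|$ rounds no relaxation can lower any vertex of $S$. The edges with head in $S$ then hold by (F1), and the others hold by (b). □

As an example, take a path $p_1\to q_1\to p_2\to\cdots\to p_k\to q_k$ with $S=V_I=\{q_1,\dots,q_k\}$. Give weight $-1$ to the edges of $E_I$ and weight $0$ to those of $E_R$. Start from $x=0$, and let each round relax $E_I$ and then $E_R$. After $t$ rounds, $q_s$ has value $-\min(s,t)$. Round $t$ lowers $q_t$ for the last time, and all $k$ rounds are needed.

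## 4. Dijkstra Sweeps and Reweighting

To apply Lemma 1 with $S=V_I$, we must make the edges of $E_R$ hold at the end of each round. When their weights are nonnegative, one sweep in Dijkstra's order [3] does this.

ALGORITHM D *(Dijkstra sweep).*

```
D1. Q ← V;
D2. while Q ≠ ∅ do
D3.     remove from Q a vertex i of least value;
D4.     relax every edge of E_R with tail i;
```

LEMMA 2. *If all edges of $E_R$ have nonnegative weight, then they all hold after Algorithm D, whatever the starting vector. The algorithm can then be implemented in $O(|E|+|V|\lg|V|)$ time.*

*Proof.* Suppose that $i$ is removed with value $m$. At that moment, $i$ and all vertices left in $Q$ have value at least $m$. Every later relaxation has one of these vertices as its tail, so by induction none lowers a value below $m$. Hence $x_i$ does not change again, and by (F2) the edges of $E_R$ with tail $i$ hold at the end.

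Since only vertices still in $Q$ are lowered, the queue undergoes $|V|$ insertions, $|V|$ deletions of a minimum, and at most $|E|$ decreases of a key. An initially empty Fibonacci heap performs any such sequence in $O(|E|+|V|\lg|V|)$ time [7]. □

Nonnegative weights are obtained by reweighting [6, 8]. Let $r$ be a real vector that is zero on $V_I$, and define $H=(V,V_I,E,b)$ by $b_{ij}=a_{ij}+r_i-r_j$. The inequality $y_j\le y_i+b_{ij}$ is the same as $y_j+r_j\le y_i+r_i+a_{ij}$, and $y$ agrees with $y+r$ on $V_I$. Therefore

$$y \text{ is a solution to } H \iff y+r \text{ is a solution to } G. \tag{2}$$

## 5. The Efficient Algorithm for Problem MI

We now state Algorithm T of [9], with its code condensed, and verify its two stages in turn. The instruction *Fail* stops the computation and reports that $G$ is unsatisfiable. The first stage finds the reweighting.

ALGORITHM T *(Leiserson and Saxe).*

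```
T1.  r ← 0;
T2.  repeat |V_R| times
T3.      foreach (i, j) ∈ E_R do r_j ← min(r_j, r_i + a_ij);
T4.  if r_j > r_i + a_ij for some (i, j) ∈ E_R then Fail;
T5.  foreach (i, j) ∈ E do b_ij ← a_ij + r_i − r_j;
```

If $G$ is satisfiable, so is the instance $(V,\emptyset,E_R,a)$, which has no integer vertices. Apply Lemma 1 to this instance, taking for $S$ the real vertices of $G$. Line T3 gives (a), and (b) is vacuous because every edge has its head in $S$. Hence line T4 does not fail on a satisfiable input.

On any input that passes line T4, we have $b_{ij}\ge0$ for all $(i,j)\in E_R$. Moreover, $r$ is zero on $V_I$, since line T3 changes only real vertices, so (2) applies. The second stage solves $H$.

```
T6.  y ← 0;
T7.  repeat |V_I| times
T8.      foreach (i, j) ∈ E_I do y_j ← min(y_j, ⌊y_i + b_ij⌋);
T9.      apply Algorithm D to the vector y in H;
T10. if y_j > y_i + b_ij for some (i, j) ∈ E_I then Fail;
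T11. return y + r;
```

The edges of $E_R$ hold in $H$ after line T6, because their weights are nonnegative, and after every execution of line T9, by Lemma 2. Also, $y$ is always integral on $V_I$. So if line T10 is passed, $y$ solves $H$, and the vector returned solves $G$ by (2).

Conversely, if $G$ is satisfiable, then so is $H$. Apply Lemma 1 to $H$ with $S=V_I$, taking lines T8–T9 as a round. Line T8 gives (a), and we have just checked (b). Hence the final $y$ is a solution, and line T10 does not fail.

Lines T2–T3 take $O(|V_R||E|)$ time, lines T7–T9 take $O(|V_I|(|E|+|V|\lg|V|))$ time, and the other lines take linear time. This completes the proof of the theorem.

THEOREM 3 (Leiserson and Saxe). *Algorithm T returns a solution to every satisfiable instance of Problem MI and fails on every unsatisfiable one. With Fibonacci heaps and unit-cost real arithmetic and rounding, it runs in $O(|V||E|+|V||V_I|\lg|V|)$ time.*

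## 6. Extensions and Conclusions

The argument also identifies the solution that is found, and it covers certain nonlinear constraints.

### The Greatest Solution

In scheduling and layout compaction one often wants an extreme solution. If $G$ is satisfiable, Algorithm T returns the componentwise greatest solution with $x\le0$.

The output is nonpositive, since $r$ and $y$ are. Now let $z\le0$ be any solution. Inequality (1) with $\mu=0$ gives the standard invariant that relaxation never takes a vector below a solution that it dominates (compare [2]). Thus $r\ge z$ throughout the first stage. Then $z-r\le0$ is a solution to $H$, so $y\ge z-r$ throughout the second stage, and $y+r\ge z$.

### Periodic Constraints

In a schedule, the delay allowed between two events may depend on the time of day. Consider constraints $x_j\le f_{ij}(x_i)$, where each $f_{ij}:\mathbf R\to\mathbf R$ is nondecreasing, satisfies $f_{ij}(t+1)=f_{ij}(t)+1$, and can be evaluated in constant time. Assume that $V_I\ne\emptyset$ and that $f_{ij}(t)\ge t$ for all $t$ whenever $(i,j)\in E_R$. The last assumption is the usual one for Dijkstra's algorithm with time-dependent delays [5].

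Replace $x_i+a_{ij}$ by $f_{ij}(x_i)$ in Section 2. Facts (F1) and (F2) and the proof of Lemma 2 are unchanged. In the proof of Lemma 1 with $S=V_I$, the number $\mu$ is an integer, and (1) becomes

$$f_{ij}(x_i)\;\ge\; f_{ij}(z_i+\mu)\;=\;f_{ij}(z_i)+\mu\;\ge\; z_j+\mu .$$

The edges of $E_R$ already hold at the zero vector, so no reweighting is needed. Lines T6–T11, with $r=0$ and with $f_{ij}(y_i)$ in place of $y_i+b_{ij}$, therefore solve such a system in $O(|V_I|(|E|+|V|\lg|V|))$ time.

### Concluding Remark

Our proof does not improve the running time. In particular, it does not decide the conjecture of Leiserson and Saxe that $O(|V||E|)$ time is unattainable in general for sparse instances of Problem MI.
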